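\documentclass[12pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\bb}{\mathsf b}
\newcommand{\rr}{\mathsf r}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{Quantile Fisher Widths: Primal--Inverse Inequalities\\ and a Sharp (B)-Theorem without Symmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

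\begin{abstract}
The Fisher width $w_G(T)$ of a compact set $T$ is the mean of the Gaussian supremum $\sup_{v\in T}\langle g,G^{1/2}v\rangle$. Ky proved that $w_G(T)w_{G^{-1}}(T)\ge w(T)^2$. We strengthen this from the mean to the individual quantiles $w_G^{(u)}(T)$ of the supremum. For every $T$, every $G\succ0$ and every level $u\ge u_*=0.7995\ldots$,
\[
    w_G^{(u)}(T)\,w_{G^{-1}}^{(u)}(T)\ge w^{(u)}(T)^2 .
\]
Any one of these levels already implies the inequality for means. For $u>u_*$ we obtain a remainder and all equality cases.

The result comes from a sharp inequality for Gaussian probabilities. If a convex set has probability at least $u=\Phi(a)>1/2$ under two centered Gaussian laws, then its probability is log-concave along the power mean of order
\[
    p_u=1-\frac{1}{a\,(a+\varphi(a)/\Phi(a))}
\]
of their standard deviations. The covariances need not commute, and $p_u$ is optimal for every $u$.

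In particular, the strong (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey holds without symmetry or centering for sets of measure at least $u_*$, and this threshold cannot be lowered.
\end{abstract}

\section{Introduction}

\subsection{From mean widths to quantile widths}

A positive-definite matrix $G$, such as the Fisher information of a model at a reference parameter, attaches to each compact set $T\subset\R^d$ the random variable
\[
    Z_G(T):=\sup_{v\in T}\langle g,G^{1/2}v\rangle,
    \qquad g\sim N(0,I_d).
\]
Its mean $w_G(T)$ is the Fisher width of \cite{ky-a}, and $w(T):=w_{I_d}(T)$ is the Gaussian width. The main result of Ky \cite[Theorem~5.3]{ky-b} is the primal--inverse inequality
\begin{equation}
\label{eq:ky}
    w_G(T)\,w_{G^{-1}}(T)\ge w(T)^2 .
\end{equation}

Tests and confidence bounds are calibrated by the quantiles of $Z_G(T)$. This paper asks whether \eqref{eq:ky} remains true when the three means are replaced by quantiles of a common level $u$. Such a statement is stronger than \eqref{eq:ky}, because means are recovered from quantiles by passing to Cartesian powers of $T$.

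Two tools that work for means are lost. The proof of \eqref{eq:ky} uses the subadditivity of the mean in $G^{1/2}$, which we show to be false for quantiles at every level $u>1/2$. Also, a mean can be reduced to the symmetric case through $w_G(T-T)=2w_G(T)$, and quantiles satisfy no such identity. The answer turns out to depend on the level, and we determine the exact form of log-concavity that is available at each level.

\subsection{Related work}

\noindent\textbf{Fisher widths.}
Besides \eqref{eq:ky}, Ky proves that $w_G(T)$ is log-convex along geometric means of commuting matrices \cite[Theorem~5.1]{ky-b}. For noncommuting matrices he obtains $w_{G_0}(T)w_{G_1}(T)\ge\frac12w_{G_0\#G_1}(T)^2$, where $\#$ is the matrix geometric mean \cite[Theorem~5.9]{ky-b}. Corollary~\ref{cor:means} recovers these statements, with constant one in the last.

\medskip
\noindent\textbf{The (B)-theorem.}
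Let $\gamma$ be the standard Gaussian measure. The strong (B)-theorem \cite{cfm} states that $t\mapsto\gamma(e^{tA}K)$ is log-concave when $A$ is a symmetric matrix and $K$ is an origin-symmetric convex set. As noted in \cite{clr}, the underlying Poincar\'e inequality was already known to Brascamp and Lieb. Applied to the polar of $T$, this theorem gives the quantile form of \eqref{eq:ky} when $T=-T$. Its stability is studied in \cite{hlrv,putterman}, also under symmetry.

Nayar and Tkocz \cite{nt} showed that symmetry cannot be replaced by the condition $0\in K$. The closest nonsymmetric result that we know is due to Milman, Nakamura and Tsuji \cite[Corollary~1.8]{mnt}. It allows noncommuting covariances and sets of any measure, but requires the barycenter of $K$ to vanish under both endpoint measures. We replace this requirement by an optimal lower bound on the two probabilities. Above that bound, our conclusion is stronger than the (B)-inequality even for symmetric sets. The appearance of convexity above a probability level is known in stochastic programming as eventual convexity; see \cite{laguel}.

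\medskip
\noindent\textbf{Variance inequalities and localization.}
We start from the Bochner duality argument of \cite{cfm}, and we treat the partial derivatives separately in a dual Sobolev norm, as in \cite{bk}. We then use the localization method of Lov\'asz and Simonovits \cite{ls}, in the form given by Fradelizi and Gu\'edon \cite{fg}. The measure of $K$ enters only through a second variation of Ehrhard's inequality \cite{ehrhard}; the general infinitesimal form of that inequality is due to Kolesnikov and Milman \cite{km}. The new ingredient is the one-dimensional estimate of Lemma~\ref{lem:needle}, which joins these tools without loss in the constant.

\subsection{Main contributions}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
\begin{equation}
\label{eq:pu}
    R(a):=a+\frac{\varphi(a)}{\Phi(a)},
    \qquad
    p_u:=1-\frac1{aR(a)}
    \quad\text{for }u=\Phi(a)\in(\tfrac12,1).
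\end{equation}
The function $R$ is positive and increasing (Lemma~\ref{lem:mills}), so $p_u$ increases continuously from $-\infty$ to $1$. It vanishes at $u_*=\Phi(a_*)$, where $a_*=0.8399\ldots$ and $u_*=0.7995\ldots$.

\begin{enumerate}

\item \textbf{Primal--inverse inequality for quantiles.}
For all $u\ge u_*$, inequality \eqref{eq:ky} holds for the $u$-quantiles of the three suprema. For $u>u_*$ it holds with a remainder, and equality occurs exactly when $T$ lies in an eigenspace of $G$ (Theorem~\ref{thm:product}). There is a version for any two positive-definite matrices (Theorem~\ref{thm:quantile}).

\item \textbf{Optimal log-concavity at every level.}
If a convex set $K$ has probability at least $u>1/2$ under $\gamma_{G_0}=N(0,G_0)$ and $\gamma_{G_1}=N(0,G_1)$, then
\[
    \gamma_{\M_{p,\theta}(G_0,G_1)}(K)
    \ge\gamma_{G_0}(K)^{1-\theta}\gamma_{G_1}(K)^\theta
    \qquad\text{for all }p\le p_u,
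\]
where $\M_{p,\theta}$ is the power mean of Definition~\ref{def:mean} (Theorem~\ref{thm:main}). No larger exponent is possible (Proposition~\ref{prop:sharp}). The case $p=0$ is a nonsymmetric strong (B)-theorem with the sharp threshold $u_*$.

\item \textbf{A variance bound for quadratic forms.}
Let $X$ be a standard Gaussian vector conditioned on a convex set of measure $u\in(\frac12,1)$. For every symmetric matrix $A$,
\[
    \Var\langle AX,X\rangle
    \le 2\,\E\|AX\|_2^2-p_u\bigl(\operatorname{Tr}A^2-\E\|AX\|_2^2\bigr)
\]
(Theorem~\ref{thm:variance}, in an eigenbasis of $A$). The two preceding results follow from this bound.

\end{enumerate}

\section{Quantile Fisher Widths}

\subsection{Definitions and basic properties}

In what follows, $T\subset\R^d$ is nonempty, compact and different from $\{0\}$. Its polar
\[
    T^\circ:=\{x:\langle x,v\rangle\le1\text{ for all }v\in T\}
\]
is closed and convex. We write $\gamma_G:=N(0,G)$ and $\gamma:=\gamma_{I_d}$.

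\begin{definition}[Quantile Fisher width]
For $G\succ0$ and $u\in(\frac12,1)$, let
\[
    w_G^{(u)}(T):=\min\{r:\Prob(Z_G(T)\le r)\ge u\},
    \qquad
    w^{(u)}(T):=w_{I_d}^{(u)}(T).
\]
\end{definition}

\begin{lemma}[Basic properties]
\label{lem:basic}
Let $G\succ0$ and $u\in(\frac12,1)$.
\begin{enumerate}[label=(\roman*)]
\item \textup{(Scaling)} We have $w_G^{(u)}(T)>0$ and $w_{cG}^{(u)}(T)=\sqrt c\,w_G^{(u)}(T)$ for $c>0$.
\item \textup{(Polarity)} For $r>0$, we have $w_G^{(u)}(T)\le r$ if and only if $\gamma_{G/r^2}(T^\circ)\ge u$. At $r=w_G^{(u)}(T)$ this probability equals $u$.
\item \textup{(Cartesian powers)} With $G^{\oplus n}:=\diag(G,\ldots,G)$,
\[
    \lim_{n\to\infty}\frac1n\,w_{G^{\oplus n}}^{(u)}(T^n)=w_G(T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $T$ contains a nonzero vector, $\Prob(Z_G(T)\le0)\le\frac12$. Together with $Z_{cG}=\sqrt c\,Z_G$, this gives (i). For $r>0$, we have $\Prob(Z_G(T)\le r)=\gamma_{G/r^2}(T^\circ)$, which is continuous in $r$. This gives (ii). The variable $Z_{G^{\oplus n}}(T^n)$ is a sum of $n$ independent copies of $Z_G(T)$, so (iii) follows from the law of large numbers.
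\end{proof}

For $r_0,r_1>0$, $\theta\in[0,1]$ and $p\ne0$, put
\[
    m_{p,\theta}(r_0,r_1):=\bigl((1-\theta)r_0^p+\theta r_1^p\bigr)^{1/p},
    \qquad
    m_{0,\theta}(r_0,r_1):=r_0^{1-\theta}r_1^\theta .
\]
Any two matrices $G_0,G_1\succ0$ can be written as $G_j=MS_j^2M^\top$, with $M$ invertible and $S_0,S_1$ positive diagonal. To see this, diagonalize $G_0^{-1/2}G_1G_0^{-1/2}$.

\begin{definition}[Power mean of two metrics]
\label{def:mean}
With $m_{p,\theta}$ applied to the diagonal entries, let
\[
    \M_{p,\theta}(G_0,G_1):=M\,m_{p,\theta}(S_0,S_1)^2M^\top .
\]
\end{definition}

This matrix equals $G_0\,k(G_0^{-1}G_1)$ with $k(x)=m_{p,\theta}(1,\sqrt x)^2$, so it does not depend on the choice of $M$. It is the usual matrix power mean of order $p/2$. It is nondecreasing in $p$, and $\M_{0,1/2}(G_0,G_1)=G_0\#G_1$.

\subsection{Statistical interpretation}

Consider a regular model with Fisher information $G$. The maximum of the normalized directional scores over $v\in T$ converges in law to $Z_G(T)$. Hence $w_G^{(u)}(T)$ is the asymptotic critical value of the corresponding test of size $1-u$. For an efficient estimator based on $n$ observations, $w_{G^{-1}}^{(u)}(T)/\sqrt n$ is the common margin of simultaneous one-sided confidence bounds for the contrasts $v\in T$, with asymptotic coverage $u$.

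One-sided problems lead to nonsymmetric sets $T$. Since $u_*<0.8$, the results below cover the customary confidence levels. For instance, $p_{0.95}\approx0.65$ and $p_{0.99}\approx0.82$.

\subsection{Coordinate deformations}

Let $K$ be closed and convex with $0<\gamma(K)<1$. Denote by $\E_K$ and $\Var_K$ the mean and variance under $\gamma$ conditioned on $K$.

Fix a coordinate $i$, and let $K'$ be the projection of $K$ onto $e_i^\perp$. The section of $K$ above $x'\in K'$ is an interval with endpoints $l(x')\le h(x')$ in $[-\infty,\infty]$. With $\gamma'$ the standard Gaussian measure on $e_i^\perp$ and $\varphi(\pm\infty)=0$, set
\[
    D_i(K):=1-\E_Kx_i^2,
    \qquad
    P_i(K):=\frac1{\gamma(K)}\int_{K'}\bigl(\varphi(l)+\varphi(h)\bigr)\,d\gamma' .
\]
Up to normalization, these are the convex influence of \cite{dns} and the geometric influence of \cite{kms}.

\begin{lemma}[First and second variations]
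\label{lem:variation}
Let $G_\theta=MS_\theta^2M^\top$, where $M$ is invertible and $S_\theta=\diag(e^{t_i(\theta)})$ with smooth functions $t_i$. Put $K_\theta:=S_\theta^{-1}M^{-1}K$ and $F(\theta):=\gamma_{G_\theta}(K)=\gamma(K_\theta)$. Then
\begin{align*}
    (\log F)'&=-\sum_it_i'D_i(K_\theta),\\
    (\log F)''&=\Var_{K_\theta}\Bigl(\sum_it_i'x_i^2\Bigr)
      -2\sum_i(t_i')^2\,\E_{K_\theta}x_i^2-\sum_it_i''D_i(K_\theta).
\end{align*}
\end{lemma}

\begin{proof}
We have $F=(2\pi)^{-d/2}\int_{M^{-1}K}e^{\Lambda}\,dy$ with $\Lambda=-\sum_i(t_i+\frac12e^{-2t_i}y_i^2)$. In terms of $x_i=e^{-t_i}y_i$, the derivatives of $\Lambda$ in $\theta$ at fixed $y$ are
\[
    \Lambda'=\sum_it_i'(x_i^2-1),
    \qquad
    \Lambda''=\sum_it_i''(x_i^2-1)-2\sum_i(t_i')^2x_i^2 .
\]
Differentiation under the integral gives $(\log F)'=\E_{K_\theta}\Lambda'$ and $(\log F)''=\E_{K_\theta}\Lambda''+\Var_{K_\theta}\Lambda'$.
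\end{proof}

Ehrhard's inequality \cite{ehrhard} states that, for nonempty convex sets $A,B$ and $\theta\in(0,1)$,
\[
    \Phi^{-1}\bigl(\gamma((1-\theta)A+\theta B)\bigr)
    \ge(1-\theta)\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(B)).
\]

\begin{lemma}[Comparison of influences]
\label{lem:influence}
If $\gamma(K)=\Phi(a)$ with $a>0$, then
\[
    D_i(K)\ge a\,\frac{\Phi(a)}{\varphi(a)}\,P_i(K)^2 .
\]
In particular, $D_i(K)\ge0$, and $D_i(K)=0$ only if $K+\R e_i=K$.
\end{lemma}

\begin{proof}
For $t\ge0$, let
\[
    J(t):=\gamma\bigl(K+[-t,t]e_i\bigr)
    =\int_{K'}\bigl(\Phi(h+t)-\Phi(l-t)\bigr)\,d\gamma' .
\]
This function is smooth, with $J'(0)=\Phi(a)P_i(K)$ and
\[
    J''(0)=\int_{K'}\bigl(\varphi'(h)-\varphi'(l)\bigr)\,d\gamma'
    =\int_K(x_i^2-1)\,d\gamma=-\Phi(a)D_i(K).
\]
By Ehrhard's inequality, $\Phi^{-1}\circ J$ is concave. At $t=0$ this says that $J''(0)+aJ'(0)^2/\varphi(a)\le0$, which is the stated bound. If $P_i(K)=0$, then some section is a whole line. A closed convex set that contains a line is invariant under translation along it.
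\end{proof}

\begin{corollary}[Monotonicity in the metric]
\label{cor:monotone}
If $H\succeq I_d$ and $u\in(\frac12,1)$, then $w_H^{(u)}(T)\ge w^{(u)}(T)$. Equality implies $T\subset\ker(H-I_d)$.
\end{corollary}

\begin{proof}
After a rotation, $H$ is diagonal. Let $r=w_H^{(u)}(T)$, $K=rT^\circ$ and $F(\theta)=\gamma_{H^\theta}(K)$. By Lemmas~\ref{lem:variation} and~\ref{lem:influence}, $F'\le0$ wherever $F>\frac12$. Since $F(1)=u>\frac12$, the function $F$ is nonincreasing on $[0,1]$. Thus $F(0)\ge u$, that is, $w^{(u)}(T)\le r$.

If equality holds, then $F(0)=u$ and $F$ is constant. From $F'(0)=0$ we get $D_i(K)=0$ whenever $H_{ii}>1$. For these $i$ we have $\R e_i\subset T^\circ$, and so $T\subset e_i^\perp$.
\end{proof}

\section{A Variance Bound on Convex Sets}

In view of Lemma~\ref{lem:variation}, we need to bound the variance of a quadratic form on $K$. In the symmetric case, this is done in \cite{cfm} by using that odd functions have mean zero. Without symmetry there remains a boundary term for each coordinate. We bound it by a linear combination of $D_i(K)$ and $P_i(K)^2$, with coefficients that are exact for a half-line.

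\subsection{A one-dimensional estimate}

Let
\[
    \Psi(b):=\frac{\Phi(b)}{\varphi(b)}=\int_0^\infty e^{bt-t^2/2}\,dt .
\]
Then $\Psi'=1+b\Psi$ and $R=b+1/\Psi=\Psi'/\Psi$. The integral shows that $\Psi$ is an increasing convex bijection from $\R$ onto $(0,\infty)$. On $(0,\infty)$, define
\[
    \bb:=\Psi^{-1},\qquad \rr:=R\circ\Psi^{-1}.
\]
Since $R'=1-R/\Psi=1+bR-R^2$, the chain rule gives
\begin{equation}
\label{eq:odes}
    \bb'(y)\bigl(1+y\bb(y)\bigr)=1,
    \qquad
    \rr'(y)\bigl(1+y\bb(y)\bigr)=1+\bb(y)\rr(y)-\rr(y)^2 .
\end{equation}

\begin{lemma}[Mills-ratio inequalities]
\label{lem:mills}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $R$ is positive and increasing, and $R(b)\to0$ as $b\to-\infty$.
\item The functions $\bb$ and $\rr$ are concave.
\item For every $a>0$ there are constants $\alpha\ge0$ and $\beta\ge1+\alpha$ such that
\begin{equation}
\label{eq:tangent}
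    \frac q{\rr(q)}\le\alpha\,q\,\bb(q)+\beta
    \qquad\text{for all }q>0,
\end{equation}
with equality at $q=\Psi(a)$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:mills}. For the rest of this section, $a>0$ is fixed and $\alpha,\beta$ are the constants in (iii). The equality at $q=\Psi(a)$ reads
\begin{equation}
\label{eq:constant}
    \alpha+\frac\beta{a\Psi(a)}=\frac1{aR(a)}=1-p_{\Phi(a)} .
\end{equation}

\begin{lemma}[Estimate on a segment]
\label{lem:needle}
Let $U,\eta,\zeta,z$ be smooth functions on a compact interval $[x_0,x_1]$. Assume that
\[
    U''\ge1,\qquad \eta>0,\qquad \zeta\ge0,\qquad (\eta')^2\le\zeta\,(U''-1),
\]
and that $\int_{x_0}^{x_1}(1-\eta)e^{-U}=0$. Then
\begin{equation}
\label{eq:needle}
    \int_{x_0}^{x_1}\bigl[z^2+(z')^2-2z\eta+\alpha(\zeta-\eta^2)+\beta\bigr]e^{-U}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The bracket is at least $\beta-(1+\alpha)\eta^2$, so it is nonnegative wherever $\eta\le1$. Define
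\[
    y(x):=e^{U(x)}\int_{x_0}^x(1-\eta)e^{-U},
    \qquad\text{so that}\qquad
    y'=U'y+1-\eta .
\]
On the set $\{y=0\}$ we have $y'=0$ almost everywhere, and hence $\eta=1$ almost everywhere. It therefore suffices to prove \eqref{eq:needle} on each component of $\{y\ne0\}$. The closure of such a component satisfies the hypotheses, and reversing its orientation changes the sign of $y$. We may thus assume that $y>0$ on $(x_0,x_1)$.

Since $U''\ge1$, we have $U(x)-U(x-t)\le U'(x)t-t^2/2$. Together with $\eta>0$, this gives $y<\Psi(U')$. Hence the functions
\[
    \omega:=U'-\bb(y),\qquad q:=\frac\eta\omega
\]
are positive on $(x_0,x_1)$. In these terms, using \eqref{eq:odes} for the second identity,
\[
    y'=1+y\bb(y)-\omega(q-y),
    \qquad
    \omega'=U''-1+\omega\,\bb'(y)(q-y).
\]

Consider first $B_1:=\eta^2/\omega=q\eta$. Then
\begin{align*}
    B_1'-U'B_1
    &=2q\eta'-q^2\omega'-\bigl(\bb(y)+\omega\bigr)q\eta\\
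    &=\bigl[2q\eta'-q^2(U''-1)\bigr]-\eta^2-q\eta\bigl[\bb(y)+\bb'(y)(q-y)\bigr].
\end{align*}
The first bracket is at most $\zeta$, because $(\eta')^2\le\zeta(U''-1)$. The second is at least $\bb(q)$, because $\bb$ is concave. Therefore
\begin{equation}
\label{eq:B1}
    B_1'-U'B_1\le\zeta-\eta^2-\eta\,q\,\bb(q).
\end{equation}

Next consider $B_2:=\rr(y)z^2$. By \eqref{eq:odes},
\[
    B_2'-U'B_2
    =z^2+(z')^2-\bigl(z'-\rr(y)z\bigr)^2-\omega z^2\bigl[\rr(y)+\rr'(y)(q-y)\bigr].
\]
The last bracket is at least $\rr(q)>0$, because $\rr$ is concave. Moreover, $\omega\rr(q)z^2\ge2z\eta-\eta^2/(\omega\rr(q))$. Therefore
\begin{equation}
\label{eq:B2}
    B_2'-U'B_2\le z^2+(z')^2-2z\eta+\eta\,\frac q{\rr(q)} .
\end{equation}

Let $B:=\alpha B_1+B_2$. Combining \eqref{eq:B1}, \eqref{eq:B2} and \eqref{eq:tangent}, we obtain
\[
    (Be^{-U})'\le\bigl[z^2+(z')^2-2z\eta+\alpha(\zeta-\eta^2)+\beta\eta\bigr]e^{-U}.
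\]
At both endpoints $y\to0$, so $\omega\to\infty$, $\rr(y)\to0$ and $B\to0$. Integrating over compact subintervals that exhaust $(x_0,x_1)$, and using $\int\eta e^{-U}=\int e^{-U}$, proves \eqref{eq:needle}.
\end{proof}

\subsection{Localization}

We use the following consequence of \cite[Theorems~1 and~2]{fg}. Let $\Omega\subset\R^d$ be compact and convex, and let $f_1,f_2$ be continuous on $\Omega$. Consider the log-concave probability measures $\nu$ on $\Omega$ with $\int f_1\,d\nu\ge0$, and suppose that there is at least one. Then the supremum of $\int f_2\,d\nu$ over these measures is attained at a measure of one of two types:
\begin{enumerate}[label=(\alph*)]
\item a Dirac mass at a point where $f_1\ge0$;
\item a measure with log-affine density on a segment, satisfying $\int f_1\,d\nu=0$.
\end{enumerate}

\begin{proposition}[Dual Sobolev bound]
\label{prop:dual}
Let $W:\R^d\to\R$ be smooth and convex with bounded Hessian, and let $\mu$ be the probability measure proportional to $e^{-W}\gamma$. For every $i$ and every smooth function $z$ with bounded gradient,
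\[
    \E_\mu\bigl[2z\,\partial_iW-z^2-\|\nabla z\|_2^2\bigr]
    \le\alpha\,\E_\mu(1-x_i^2)+\beta\bigl(\E_\mu|\partial_iW|\bigr)^2 .
\]
\end{proposition}

\begin{proof}
Put $V:=W+\|x\|_2^2/2$. Fix $\varepsilon>0$ and a closed ball $\Omega$, and write $\E_\Omega$ for the mean under $\mu$ conditioned on $\Omega$. Set
\[
    c:=\E_\Omega\sqrt{(\partial_iW)^2+\varepsilon^2}
\]
and
\[
    \eta:=\frac{\sqrt{(\partial_iW)^2+\varepsilon^2}}c,
    \qquad
    \zeta:=\frac{\partial_{ii}W}{c^2},
    \qquad
    \tilde z:=\frac{\sqrt{z^2+\varepsilon^2}}c .
\]
For a unit vector $e$, the Cauchy--Schwarz inequality for $\nabla^2W\succeq0$ gives
\begin{equation}
\label{eq:cs}
    (\partial_e\eta)^2\le c^{-2}(\partial_e\partial_iW)^2\le\zeta\,\partial_{ee}W=\zeta\,(\partial_{ee}V-1).
\end{equation}

We apply localization to $f_1=(1-\eta)e^{-V}$ and $f_2=-\Theta e^{-V}$, where
\[
    \Theta:=\tilde z^2+\|\nabla\tilde z\|_2^2-2\tilde z\eta+\alpha(\zeta-\eta^2)+\beta .
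\]
For a measure of type (a), we have $\eta\le1$ at the atom, so $\Theta\ge\beta-(1+\alpha)\eta^2\ge0$ there. For a measure $\nu$ of type (b), parametrize the segment by arc length in its direction $e$. Then $e^{-V}d\nu=e^{-U}dx$, where $U$ differs from the restriction of $V$ by an affine function. By \eqref{eq:cs}, Lemma~\ref{lem:needle} applies, and $(\partial_e\tilde z)^2\le\|\nabla\tilde z\|_2^2$. In both cases $\int f_2\,d\nu\le0$.

The uniform measure on $\Omega$ is log-concave and integrates $f_1$ to zero. Hence $\E_\Omega\Theta\ge0$. We multiply by $c^2$ and use $c\|\nabla\tilde z\|_2\le\|\nabla z\|_2$ and $c^2\tilde z\eta\ge z\,\partial_iW$. Letting $\varepsilon\to0$ and then $\Omega\uparrow\R^d$ yields
\[
    \E_\mu\bigl[2z\,\partial_iW-z^2-\|\nabla z\|_2^2\bigr]
    \le\alpha\,\E_\mu\bigl[\partial_{ii}W-(\partial_iW)^2\bigr]+\beta\bigl(\E_\mu|\partial_iW|\bigr)^2 .
\]
The limits are justified because the integrands grow at most quadratically and $\mu$ has Gaussian tails. Finally, $\int\partial_{ii}(e^{-W})\,d\gamma=\int(x_i^2-1)e^{-W}d\gamma$, so the expectation multiplying $\alpha$ equals $\E_\mu(1-x_i^2)$.
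\end{proof}

\subsection{The variance of a quadratic form}

\begin{theorem}[Variance bound without symmetry]
\label{thm:variance}
Let $K\subset\R^d$ be closed and convex with $\gamma(K)=u\in(\frac12,1)$. For all $\lambda_1,\ldots,\lambda_d\in\R$,
\begin{equation}
\label{eq:variance}
    \Var_K\Bigl(\sum_i\lambda_ix_i^2\Bigr)
    \le2\sum_i\lambda_i^2\,\E_Kx_i^2-p_u\sum_i\lambda_i^2D_i(K).
\end{equation}
\end{theorem}

\begin{proof}
Take $a=\Phi^{-1}(u)$. We first smooth the indicator of $K$. For $0<\tau<1$ and $\sigma=\sqrt{1-\tau^2}$, let
\[
    \rho(x):=\Prob(\tau x+\sigma g\in K),
    \qquad W:=-\log\rho,
    \qquad d\mu:=u^{-1}\rho\,d\gamma .
\]
Then $\mu$ is a probability measure and $W$ is smooth. By Pr\'ekopa's theorem, $W$ is convex. Also $\nabla^2W\preceq(\tau/\sigma)^2I_d$, because $\rho(x)e^{\tau^2\|x\|_2^2/(2\sigma^2)}$ is the Laplace transform of a positive measure and is therefore log-convex.

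Fix $i$, and write $Y'=\tau x'+\sigma g'$ for the component of $\tau x+\sigma g$ in $e_i^\perp$. Then
\[
    \rho(x)=\E\,\mathbf 1_{K'}(Y')
    \Bigl[\Phi\Bigl(\frac{h(Y')-\tau x_i}\sigma\Bigr)-\Phi\Bigl(\frac{l(Y')-\tau x_i}\sigma\Bigr)\Bigr].
\]
Differentiate in $x_i$, apply the triangle inequality and integrate over $x\sim\gamma$. The vector $Y'$ then has law $\gamma'$, and $\int\sigma^{-1}\varphi((h-\tau t)/\sigma)\varphi(t)\,dt=\varphi(h)$. Thus
\[
    \E_\mu|\partial_iW|=u^{-1}\int|\partial_i\rho|\,d\gamma\le\tau P_i(K)\le P_i(K).
\]
Write $d_i:=\E_\mu(1-x_i^2)$. Proposition~\ref{prop:dual} and Lemma~\ref{lem:influence} now give, for every smooth $z$ with bounded gradient,
\begin{equation}
\label{eq:boundary}
    \E_\mu\bigl[2z\,\partial_iW-z^2-\|\nabla z\|_2^2\bigr]
    \le\alpha d_i+\frac\beta{a\Psi(a)}D_i(K).
\end{equation}

Let $Q:=\sum_i\lambda_ix_i^2$, $V:=W+\|x\|_2^2/2$ and $L:=\Delta-\langle\nabla V,\nabla\rangle$. The functions $Lf$ with $f\in C_c^\infty(\R^d)$ are dense in the mean-zero subspace of $L^2(\mu)$; see \cite{cfm,bk}. Consequently,
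\[
    \Var_\mu Q=\sup_{f\in C_c^\infty}\E_\mu\bigl[-2Q\,Lf-(Lf)^2\bigr].
\]
We have $-\E_\mu[Q\,Lf]=\E_\mu\langle\nabla Q,\nabla f\rangle$, and Bochner's identity reads
\[
    \E_\mu(Lf)^2=\E_\mu\bigl[\|\nabla^2f\|_{\mathrm{HS}}^2+\langle\nabla^2V\,\nabla f,\nabla f\rangle\bigr].
\]
Since $\nabla^2V\succeq I_d$, it follows that
\begin{equation}
\label{eq:bochner}
    \Var_\mu Q\le\sup_{f\in C_c^\infty}\sum_i
    \E_\mu\bigl[4\lambda_ix_i\,\partial_if-(\partial_if)^2-\|\nabla\partial_if\|_2^2\bigr].
\end{equation}

The terms with $\lambda_i=0$ are nonpositive. If $\lambda_i\ne0$, define $z$ by $\partial_if=\lambda_i(x_i-z)$. The $i$-th term of \eqref{eq:bochner}, divided by $\lambda_i^2$, is
\[
    \E_\mu\bigl[3x_i^2-1+2(\partial_iz-x_iz)-z^2-\|\nabla z\|_2^2\bigr]
    =2\,\E_\mu x_i^2-d_i+\E_\mu\bigl[2z\,\partial_iW-z^2-\|\nabla z\|_2^2\bigr],
\]
where we used $\E_\mu\partial_iz=\E_\mu[z\,\partial_iV]$. By \eqref{eq:boundary},
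\[
    \Var_\mu Q\le\sum_i\lambda_i^2\Bigl[2\,\E_\mu x_i^2-(1-\alpha)d_i+\frac\beta{a\Psi(a)}D_i(K)\Bigr].
\]
As $\tau\to1$, the function $\rho$ converges boundedly to $\mathbf 1_K$ off the null set $\partial K$. Hence the moments of $\mu$ converge to those of $\gamma$ conditioned on $K$, and $d_i\to D_i(K)$. Identity \eqref{eq:constant} completes the proof.
\end{proof}

\section{Primal--Inverse Quantile Inequalities}

We now integrate Theorem~\ref{thm:variance} along power means of two metrics, pass from probabilities to quantiles, and show that the exponent $p_u$ is optimal.

\subsection{Log-concavity along power means}

\begin{theorem}[Sharp log-concavity for arbitrary convex sets]
\label{thm:main}
Let $u\in(\frac12,1)$ and $p\le p_u$. Let $G_0,G_1\succ0$, and let $K\subset\R^d$ be closed and convex with $\gamma_{G_0}(K)\ge u$ and $\gamma_{G_1}(K)\ge u$. Then $\theta\mapsto\gamma_{\M_{p,\theta}(G_0,G_1)}(K)$ is log-concave on $[0,1]$. In particular,
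\begin{equation}
\label{eq:main}
    \gamma_{\M_{p,\theta}(G_0,G_1)}(K)\ge\gamma_{G_0}(K)^{1-\theta}\,\gamma_{G_1}(K)^\theta .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $K\ne\R^d$. The origin is interior to $K$, since otherwise $K$ would lie in a half-space of probability $\frac12$. Write $G_\theta:=\M_{p,\theta}(G_0,G_1)$ and
\[
    F(r,\theta):=\gamma_{G_\theta}(rK),\qquad r\ge1,\quad\theta\in[0,1].
\]
This function is continuous, smaller than $1$ and strictly increasing in $r$. It tends to $1$ as $r\to\infty$, uniformly in $\theta$.

The path $G_\theta$ has the form of Lemma~\ref{lem:variation}, with $e^{pt_i(\theta)}$ affine if $p\neq0$ and $t_i(\theta)$ affine if $p=0$. In both cases $t_i''=-p(t_i')^2$. At any point where $F=F(r,\theta)\ge u$, Lemma~\ref{lem:variation} and Theorem~\ref{thm:variance} give
\begin{equation}
\label{eq:local}
    \partial_\theta^2\log F\le(p-p_F)\sum_i(t_i')^2D_i(rK_\theta)\le0 .
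\end{equation}
Here we used $p_F\ge p_u\ge p$ and Lemma~\ref{lem:influence}.

It remains to show that $F(1,\cdot)$ does not fall below $u$ between the endpoints. Let $r_0$ be the least $r\ge1$ such that $\min_\theta F(r,\theta)\ge u$. By \eqref{eq:local}, $F(r_0,\cdot)$ is log-concave, so its minimum is attained at an endpoint. If $r_0>1$, both endpoint values exceed $u$. By continuity, a slightly smaller $r$ would then also qualify, which is a contradiction. Hence $r_0=1$.
\end{proof}

\begin{corollary}[Strong (B)-theorem without symmetry]
Let $K$ be closed and convex, and let $A$ be a symmetric matrix. Then $\{t\in\R:\gamma(e^{tA}K)\ge u_*\}$ is an interval, possibly empty, on which $t\mapsto\gamma(e^{tA}K)$ is log-concave.
\end{corollary}

\begin{proof}
We have $\gamma(e^{tA}K)=\gamma_{e^{-2tA}}(K)$. Apply Theorem~\ref{thm:main} with $u=u_*$ and $p=0$ to any two points of the set.
\end{proof}

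\begin{theorem}[Power-mean inequality for quantile widths]
\label{thm:quantile}
Let $u\in(\frac12,1)$, $p\le p_u$ and $\theta\in[0,1]$. For all $G_0,G_1\succ0$,
\begin{equation}
\label{eq:quantile}
    w^{(u)}_{\M_{p,\theta}(G_0,G_1)}(T)
    \le m_{p,\theta}\bigl(w_{G_0}^{(u)}(T),\,w_{G_1}^{(u)}(T)\bigr).
\end{equation}
In particular, for $u\ge u_*$,
\[
    w_{G_0}^{(u)}(T)\,w_{G_1}^{(u)}(T)\ge w_{G_0\#G_1}^{(u)}(T)^2 .
\]
\end{theorem}

\begin{proof}
Put $r_j=w_{G_j}^{(u)}(T)$, $r=m_{p,\theta}(r_0,r_1)$ and $\theta'=\theta(r_1/r)^p$. Then $1-\theta'=(1-\theta)(r_0/r)^p$, and a comparison of diagonal entries in Definition~\ref{def:mean} shows that
\[
    \M_{p,\theta'}\bigl(G_0/r_0^2,\,G_1/r_1^2\bigr)=r^{-2}\M_{p,\theta}(G_0,G_1).
\]
By Lemma~\ref{lem:basic}(ii), the set $T^\circ$ has probability $u$ under each of the covariances $G_j/r_j^2$. By Theorem~\ref{thm:main}, it has probability at least $u$ under $r^{-2}\M_{p,\theta}(G_0,G_1)$. A second use of Lemma~\ref{lem:basic}(ii) gives \eqref{eq:quantile}. The last claim is the case $p=0$, $\theta=\frac12$.
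\end{proof}

\subsection{The primal--inverse product inequality}

\begin{theorem}[Primal--inverse inequality for quantiles]
\label{thm:product}
Let $G\succ0$ and $u_*\le u<1$. Then
\begin{equation}
\label{eq:product}
    w_G^{(u)}(T)\,w_{G^{-1}}^{(u)}(T)\ge w^{(u)}(T)^2 .
\end{equation}
If $u>u_*$, set
\[
    \lambda:=\frac{w_G^{(u)}(T)}{w_{G^{-1}}^{(u)}(T)},
    \qquad
    H:=\Bigl[\cosh\Bigl(\frac{p_u}2\log\frac G\lambda\Bigr)\Bigr]^{2/p_u}\succeq I_d .
\]
Then, more precisely,
\begin{equation}
\label{eq:remainder}
    w_G^{(u)}(T)\,w_{G^{-1}}^{(u)}(T)\ge w_H^{(u)}(T)^2\ge w^{(u)}(T)^2 ,
\end{equation}
and equality holds in \eqref{eq:product} if and only if $T$ is contained in an eigenspace of $G$.
\end{theorem}

\begin{proof}
Since $G\#G^{-1}=I_d$, inequality \eqref{eq:product} follows from Theorem~\ref{thm:quantile}.

Let $u>u_*$. By Lemma~\ref{lem:basic}(i), the quantile widths of $T$ for $G_0=G/\lambda$ and $G_1=\lambda G^{-1}$ both equal the square root of the left-hand side of \eqref{eq:product}. Moreover, $\M_{p_u,1/2}(G_0,G_1)=H$. The two inequalities in \eqref{eq:remainder} are therefore \eqref{eq:quantile} and Corollary~\ref{cor:monotone}.

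If equality holds in \eqref{eq:product}, the same corollary gives $T\subset\ker(H-I_d)=\ker(G-\lambda I_d)$. Conversely, if $G$ acts on $T$ as multiplication by $c$, then $Z_{G^{\pm1}}(T)=c^{\pm1/2}Z_{I_d}(T)$, and equality holds.
\end{proof}

\begin{corollary}[Mean widths]
\label{cor:means}
For all $G_0,G_1\succ0$, $p\le1$ and $\theta\in[0,1]$,
\[
    w_{\M_{p,\theta}(G_0,G_1)}(T)\le m_{p,\theta}\bigl(w_{G_0}(T),w_{G_1}(T)\bigr),
\]
where $m_{p,\theta}(0,0):=0$. In particular, $w_{G_0}(T)w_{G_1}(T)\ge w_{G_0\#G_1}(T)^2$, which contains \eqref{eq:ky}.
\end{corollary}

\begin{proof}
If $T$ is a singleton, all the means vanish; otherwise they are all positive. For $p<1$, choose $u$ with $p_u\ge p$, and apply \eqref{eq:quantile} to $T^n$ and $G_j^{\oplus n}$. Power means commute with direct sums, so Lemma~\ref{lem:basic}(iii) gives the claim. The case $p=1$ follows by continuity.
\end{proof}

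The same limit shows that \eqref{eq:product} at any single level implies \eqref{eq:ky}. Corollary~\ref{cor:means} is included to record this implication. It can also be obtained by combining the argument of \cite{ky-b} with simultaneous diagonalization.

\subsection{Optimality of the exponent}

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $u\in(\frac12,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $p>p_u$, then \eqref{eq:main} fails for some polar set $K=T^\circ$ and diagonal matrices $G_0,G_1$ with $\gamma_{G_0}(K),\gamma_{G_1}(K)\ge u$.
\item If $p>p_{\sqrt u}$, then \eqref{eq:quantile} fails for some $T$ and diagonal $G_0,G_1$.
\item If $u<u_*^2=0.639\ldots$, then \eqref{eq:product} fails for some $T\subset\R^2$ and some $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a>0$ satisfy $p>p_{\Phi(a)}$. For $t$ near zero, put
\[
    \sigma(t):=(1+pt)^{1/p},
    \qquad
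    c(t):=a+\Bigl(a-\frac1{R(a)}\Bigr)t,
    \qquad
    k(t):=\frac{c(t)}{\sigma(t)},
\]
with $\sigma(t)=e^t$ if $p=0$. Then $k(0)=a$, $k'(0)=-1/R(a)$ and $k''(0)=2/R(a)-a(1-p)$. Since $(\log\Phi)'=1/\Psi$ and $(\log\Phi)''=-R/\Psi$,
\[
    \frac{d^2}{dt^2}\log\Phi(k(t))\Big|_{t=0}=\frac a{\Psi(a)}\bigl(p-p_{\Phi(a)}\bigr)>0 .
\]
Hence, for all small $t>0$,
\begin{equation}
\label{eq:violation}
    \Phi(k(t))\,\Phi(k(-t))>\Phi(a)^2 .
\end{equation}

We realize these three probabilities by centered Gaussian laws. Let
\[
    T_n:=\{1\}\times n^{-1/2}B_2^n\subset\R^{1+n},
    \qquad
    T_n^\circ=\{(x_0,x'):x_0+n^{-1/2}\|x'\|_2\le1\},
\]
where $B_2^n$ is the Euclidean unit ball. For small $\varepsilon>0$, set
\[
    G_\pm:=\diag\bigl(\varepsilon^2\sigma(\pm t)^2,\ (1-\varepsilon c(\pm t))^2I_n\bigr).
\]
Their midpoint is
\[
    \bar G:=\M_{p,1/2}(G_-,G_+)=\diag\bigl(\varepsilon^2,\ (1-\varepsilon a+O(\varepsilon^2))^2I_n\bigr),
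\]
with an error term independent of $n$. By the law of large numbers, as $n\to\infty$,
\[
    \gamma_{G_\pm}(T_n^\circ)\to\Phi(k(\pm t)),
    \qquad
    \gamma_{\bar G}(T_n^\circ)\to\Phi(a+O(\varepsilon)).
\]

For (i), take $a$ slightly larger than $\Phi^{-1}(u)$, and take $t$ so small that \eqref{eq:violation} holds and $\Phi(k(\pm t))>u$. Then choose $\varepsilon$ small and finally $n$ large.

For (ii), start with $a=\Phi^{-1}(\sqrt u)$ and fix $t$ satisfying \eqref{eq:violation}. After decreasing $a$ slightly, we have $\Phi(k(t))\Phi(k(-t))>u>\Phi(a)^2$. Let
\[
    T=(T_n\times\{0\})\cup(\{0\}\times T_n),
    \qquad G_0=G_-\oplus G_+,
    \qquad G_1=G_+\oplus G_- .
\]
Then $T^\circ=T_n^\circ\times T_n^\circ$ and $\M_{p,1/2}(G_0,G_1)=\bar G\oplus\bar G$. For small $\varepsilon$ and large $n$, Lemma~\ref{lem:basic}(ii) gives $w_{G_j}^{(u)}(T)\le1<w_{\bar G\oplus\bar G}^{(u)}(T)$ for $j=0,1$.

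For (iii), write $u=\Phi(a)^2$ with $0<a<a_*$. Take $T=\{e_1,e_2\}$ and $G=\diag(e^{2t},e^{-2t})$, so that $w^{(u)}(T)=a$. The second derivative of $\log\Phi(ae^t)$ at zero is $a(1-aR(a))/\Psi(a)>0$. Thus, for small $t\ne0$,
\[
    \Prob\bigl(Z_{G^{\pm1}}(T)\le a\bigr)=\Phi(ae^t)\,\Phi(ae^{-t})>u,
\]
and both factors on the left of \eqref{eq:product} are smaller than $a$.
\end{proof}

\begin{remark}[Scope]
By part (i), Theorem~\ref{thm:main} is optimal at every level among dimension-free statements. In particular, $u_*$ is the exact threshold for $p=0$. Since $p_u\to-\infty$ as $u\downarrow\frac12$, no real exponent works for $u\le\frac12$.

For the quantile inequality \eqref{eq:quantile} alone, the best exponent lies between $p_u$ and $p_{\sqrt u}$. Both $1-p_u$ and $1-p_{\sqrt u}$ are asymptotic to $1/(2\log\frac1{1-u})$ as $u\to1$, so the rate at which the best exponent approaches $1$ is determined exactly. The value $p=1$, which expresses subadditivity in $G^{1/2}$ for commuting matrices, fails at every level. The least level above which \eqref{eq:product} always holds lies in $[u_*^2,u_*]$; we have not determined it.
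\end{remark}

\begin{thebibliography}{99}

\bibitem{bk}
F.~Barthe and B.~Klartag.
Spectral gaps, symmetries and log-concave perturbations.
\emph{Bull. Hellenic Math. Soc.}, 64:1--31, 2020.

\bibitem{cfm}
D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey.
The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems.
\emph{J. Funct. Anal.}, 214:410--427, 2004.

\bibitem{clr}
D.~Cordero-Erausquin, G.~V. Livshyts, and L.~Rotem.
Remarks on the Brascamp--Lieb inequality.
arXiv:2610.34289, 2026.

\bibitem{dns}
A.~De, S.~Nadimpalli, and R.~A. Servedio.
Convex influences.
arXiv:2109.03107, 2021.

\bibitem{ehrhard}
A.~Ehrhard.
Sym\'etrisation dans l'espace de Gauss.
\emph{Math. Scand.}, 53:281--301, 1983.

\bibitem{fg}
M.~Fradelizi and O.~Gu\'edon.
The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem.
\emph{Discrete Comput. Geom.}, 31:327--335, 2004.

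\bibitem{hlrv}
O.~Herscovici, G.~V. Livshyts, L.~Rotem, and A.~Volberg.
Stability and the equality case in the B-theorem.
arXiv:2305.17794, 2023.

\bibitem{kms}
N.~Keller, E.~Mossel, and A.~Sen.
Geometric influences.
\emph{Ann. Probab.}, 40:1135--1166, 2012.

\bibitem{km}
A.~V. Kolesnikov and E.~Milman.
Sharp Poincar\'e-type inequality for the Gaussian measure on the boundary of convex sets.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169. Springer, 2017.

\bibitem{ky-a}
Vu Khac Ky.
Fisher width: a geometric measure of complexity on statistical manifolds.
arXiv:2606.18306, 2026.

\bibitem{ky-b}
Vu Khac Ky.
Fisher widths: local learning geometry and anisotropic recovery.
arXiv:2607.20578, 2026.

\bibitem{laguel}
Y.~Laguel, W.~van Ackooij, J.~Malick, and G.~Ramalho.
On the convexity of level-sets of probability functions.
arXiv:2102.04052, 2021.

\bibitem{ls}
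L.~Lov\'asz and M.~Simonovits.
Random walks in a convex body and an improved volume algorithm.
\emph{Random Structures Algorithms}, 4:359--412, 1993.

\bibitem{mnt}
E.~Milman, S.~Nakamura, and H.~Tsuji.
Gaussian inequalities with different covariance matrices -- the heterovariant Gaussian Brunn--Minkowski inequality.
arXiv:2610.13596, 2026.

\bibitem{nt}
P.~Nayar and T.~Tkocz.
A note on a Brunn--Minkowski inequality for the Gaussian measure.
\emph{Proc. Amer. Math. Soc.}, 141:4027--4030, 2013.

\bibitem{putterman}
E.~Putterman.
Sharp stability for the (B)-theorem.
arXiv:2608.08472, 2026.

\bibitem{sampford}
M.~R. Sampford.
Some inequalities on Mill's ratio and related functions.
\emph{Ann. Math. Statist.}, 24:130--132, 1953.

\end{thebibliography}

\appendix

\section{Verification of the Mills-ratio inequalities}
\label{app:mills}

This appendix proves Lemma~\ref{lem:mills}. We use the following observation three times.
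\begin{quote}
$(\ast)$ If $E\in C^1(\R)$ tends to $0$ at $-\infty$, and $E'<0$ wherever $E>0$, then $E\le0$.
\end{quote}
Indeed, $E(b_0)>0$ would force $E\ge E(b_0)$ on all of $(-\infty,b_0]$.

\paragraph{(i) Positivity and limits.}
The functions $R=(\log\Psi)'$ and $s:=R'$ are the mean and the variance of the density proportional to $e^{bt-t^2/2}$ on $(0,\infty)$. Both are therefore positive. Differentiating $R=b+1/\Psi$ gives
\begin{equation}
\label{eq:s}
    s=1-\frac R\Psi\in(0,1),
    \qquad
    s'=\frac{(R^2-s)(1-s)}R .
\end{equation}
Inserting $e^{-t^2/2}=1-t^2/2+O(t^4)$ in $\Psi^{(j)}(b)=\int_0^\infty t^je^{bt-t^2/2}dt$, we find
\begin{equation}
\label{eq:expansion}
    \Psi^{(j)}(b)=\frac{j!}{|b|^{j+1}}\Bigl(1-\frac{(j+1)(j+2)}{2b^2}+O(b^{-4})\Bigr),
    \qquad b\to-\infty .
\end{equation}
In particular, $R\to0$ and $s=\Psi''/\Psi-R^2\to0$ at $-\infty$.

\paragraph{(ii) Concavity.}
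The function $\bb$ is concave because it is the inverse of an increasing convex function. For $\rr$, we have $\rr'(\Psi(b))=s/(R\Psi)$, and by \eqref{eq:s},
\[
    \Bigl(\log\frac s{R\Psi}\Bigr)'=\frac{s'}s-\frac sR-R=\frac{E_1}{Rs},
    \qquad
    E_1:=R^2-s-2R^2s .
\]
Wherever $E_1>0$, equation \eqref{eq:s} gives $s'>2Rs(1-s)>0$, and hence
\[
    E_1'=2Rs(1-2s)-(1+2R^2)s'<0 .
\]
By $(\ast)$, $E_1\le0$. Thus $\rr'$ is nonincreasing.

\paragraph{(iii) The tangent inequality.}
Wherever $s-R^2>0$, equation \eqref{eq:s} gives $s'<0$, and so $(s-R^2)'=s'-2Rs<0$. By $(\ast)$,
\[
    \xi:=\frac s{R^2}\in(0,1],
\]
which is a form of Sampford's inequality \cite{sampford}. Put
\[
    X(b):=b\Psi(b)=\Psi'(b)-1,
    \qquad
    Y(b):=\frac{\Psi(b)}{R(b)}=\frac1{1-s}.
\]
Then $X'=\Psi\,(R^2+s)>0$ and $Y'=\Psi\,(R^2-s)/R^2\ge0$. The slope of the curve $(X,Y)$ is
\[
    \kappa:=\frac{Y'}{X'}=\frac2{R^2+s}-\frac1{R^2}
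    =\frac{2\Psi}{\Psi''}-\frac{\Psi^2}{(\Psi')^2}\ge0 .
\]
Differentiating, with $R'=s$ and \eqref{eq:s}, we obtain
\[
    \kappa'=\frac{2R}{R^2+s}\,(\xi^2-\kappa),
    \qquad
    \xi'=\frac{R^2+s}R\,(\kappa-\xi).
\]
By \eqref{eq:expansion}, as $b\to-\infty$,
\[
    \xi=\frac{\Psi\Psi''}{(\Psi')^2}-1\to1,
    \qquad
    \kappa=(b^2+5)-(b^2+4)+O(b^{-2})\to1 .
\]
Hence $E_2:=\xi^2-\kappa$ tends to zero at $-\infty$. Wherever $E_2>0$, we have $\kappa'>0$. There we also have $\kappa<\xi^2\le\xi$, so $\xi'<0$ and $E_2'<0$. By $(\ast)$, $E_2\le0$, and so $\kappa$ is nonincreasing.

Set $\alpha:=\kappa(a)\ge0$ and $\beta:=Y(a)-\alpha X(a)$. Since $(Y-\alpha X)'=(\kappa-\alpha)X'$, the function $Y-\alpha X$ attains its maximum $\beta$ at $a$. With $q=\Psi(b)$, this is \eqref{eq:tangent}, including the equality at $q=\Psi(a)$. Finally, $(X,Y)\to(-1,1)$ as $b\to-\infty$, which gives $\beta\ge1+\alpha$. \qed

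\end{document}
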